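# A Short Proof for Node-Weighted Steiner Tree in Planar and Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demaine, Hajiaghayi, and Klein proved that Steiner tree with nonnegative node weights can be approximated within a factor of 6 in planar graphs, and within a constant factor in graphs excluding a fixed minor. Their theorem extends to Steiner forest and to all requirements given by proper 0-1 functions. We give a short proof in the same generality. The main step is an induction that splits a minimal solution at a cut node. For planar graphs it gives the factor 3, first obtained for Steiner tree and forest by Moldenhauer.

## 1 Introduction

In the *node-weighted Steiner tree problem*, each node of an undirected graph has a nonnegative weight, and we seek a lightest connected subgraph containing a given set of *terminals*. In general graphs the problem is at least as hard to approximate as set cover, and Klein and Ravi [11] gave an algorithm with logarithmic ratio.

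Planarity removes the logarithm. Demaine, Hajiaghayi, and Klein [8] showed that a primal-dual algorithm has ratio 6 in planar graphs, and Moldenhauer [13] simplified their analysis and lowered the ratio to 3. The purpose of this paper is a simpler proof.

**Theorem 1.** *In planar graphs with nonnegative node weights, Steiner tree can be approximated within a factor of 3 in polynomial time.*

The same proof covers two generalizations given in [8], one of the graph and one of the requirement.

**1.1 Excluded Minors.** We use planarity only to count edges. For $\delta\ge0$, call a graph *$\delta$-sparse* if each of its simple bipartite minors with $m\ge3$ nodes has at most $\delta(m-2)$ edges. This property passes to minors. We need two classical bounds, which are the only results we use without proof.

- A simple bipartite planar graph with $m\ge3$ nodes has at most $2m-4$ edges [15]. So planar graphs are 2-sparse.
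- There is an absolute constant $c$ such that, for $h\ge2$, a simple $K_h$-minor-free graph with $m$ nodes has at most $c\,mh\sqrt{\log h}$ edges [12,14]. Since $m\le3(m-2)$ for $m\ge3$, a graph excluding some $h$-node minor is $3ch\sqrt{\log h}$-sparse.

**Theorem 2.** *Let $H$ be a graph with $h\ge2$ nodes. In $H$-minor-free graphs with nonnegative node weights, Steiner tree can be approximated within a factor of $O(h\sqrt{\log h})$ in polynomial time.*

**1.2 Other Connectivity Requirements.** Steiner tree and Steiner forest are both described by *proper functions* [9], whose definition we recall in Section 2. Theorems 1 and 2 are therefore cases of the following.

**Theorem 3.** *There is a polynomial-time algorithm that, given a $\delta$-sparse graph with nonnegative rational node weights and an oracle for a proper 0-1 function admitting a solution, finds a solution of weight at most $\delta+1$ times the optimum of the linear program (1) below.*

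We do not treat the prize-collecting and group Steiner problems that are also studied in [8].

**1.3 The Simplification.** The analysis comes down to bounding the number of edges between terminals and nonterminals in a minimal solution. These edges form a bipartite graph, so in the plane there are at most $2(m-2)$ of them. The difficulty is that $m$ includes the nonterminals, which can be arbitrarily numerous.

We never count the nonterminals. Each of them is a cut node of the solution. Splitting the graph at such a node leaves two copies of it, and also one more piece to which the bound $2(m-2)$ applies. The additional "$-2$" pays for both copies, so the node drops out of the estimate.

**Related Work.** In [8], the nonterminals adjacent to terminals are counted by building a spanning tree from breadth-first-search levels with a tie-breaking rule, proving it acyclic, and charging along it. The simplest earlier proof we know is Moldenhauer's contraction argument [13], which is outlined in [6, Appendix A]. It first reduces the graph by contractions, then bounds the number of surviving nonterminals with a search tree, and then derives the factor 3 from Euler's formula. The formulation in terms of cut nodes and the resulting planar bound come from that work; see [6, Lemma 8]. Our contribution is the induction in Lemma 3, which replaces all three stages and applies unchanged to excluded minors.

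The closest precedent for that induction is the analysis of planar feedback problems by Goemans and Williamson [10], who sum the bipartite Euler bound over the regions formed by a laminar family of witness cycles. Moldenhauer [13] and Berman and Yaroslavtsev [5] relate those problems to planar Steiner forest. The latter obtain ratio 2.4 with a more elaborate algorithm, and we do not match that ratio. Chekuri, Ene, and Vakilian [7] extend the results of [8] to higher connectivity.

Our algorithm is essentially that of [8], written in the local-ratio style of Bar-Yehuda and Even [3] so that no dual program is needed. This way of writing it is known for edge-weighted Steiner forest [1,2], and the general translation between the two styles is due to Bar-Yehuda and Rawitz [4].

## 2 Node-Weighted Network Design in Sparse Graphs

Graphs are simple: loops and parallel edges created by contraction are discarded. For a node set $S$ of $G=(V,E)$, let $G[S]$ be the induced subgraph, and let $\Gamma(S)$ consist of the nodes outside $S$ that are adjacent to $S$. We identify components with their node sets. For functions $a,b$ on $V$, write $a(S)=\sum_{v\in S}a(v)$ and $a\cdot b=\sum_{v\in V}a(v)b(v)$.

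**Proper Functions.** A function $f:2^V\to\{0,1\}$ is *proper* if the family of sets on which it vanishes contains $\emptyset$ and is closed under complements and disjoint unions. Its *terminals* are the nodes of $R=\{v:f(\{v\})=1\}$. Given weights $w\ge0$, consider the linear program

$$
\text{minimize } w\cdot x\quad\text{subject to}\quad x\ge0,\qquad x(\Gamma(S))\ge f(S)\ \text{ for all }S\subseteq V. \tag{1}
$$

A *fractional solution* is a vector satisfying these constraints. A *solution* is a node set whose indicator vector satisfies them, that is, a set meeting $\Gamma(S)$ whenever $f(S)=1$. Supersets of solutions are solutions, and *minimal* always means minimal under inclusion.

For a terminal $t$, the constraint for $V-\{t\}$ forces $x(t)\ge1$. Thus every fractional solution pays for every terminal in full, and it suffices to prove Theorem 3 with the terminal weights set to zero. An *instance* is a triple $(G,f,w)$ that has a fractional solution and satisfies $w(R)=0$.

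The following description of solutions is standard; compare [8, Lemma 1].

**Lemma 1.** *A set $F$ is a solution if and only if $R\subseteq F$ and $f(K)=0$ for every component $K$ of $G[F]$.*

*Proof.* We have seen that a solution $F$ contains $R$. It misses $\Gamma(K)$ for each component $K$ of $G[F]$, so $f(K)=0$. Conversely, suppose $F$ satisfies both conditions and misses $\Gamma(S)$. Then $S$ is a disjoint union of components of $G[F]$ and single nonterminals, so $f(S)=0$. □

For Steiner forest, let $f(S)=1$ when $S$ separates one of the pairs to be connected. This function is proper, and by Lemma 1 its solutions are the sets $F$ such that $G[F]$ connects every pair. Steiner tree is the case in which all pairs of terminals are to be connected.

**Local-Ratio Algorithm.** Let $d(v)$ be the number of terminals adjacent to $v$. On an instance $(G,f,w)$, do the following.

1. If $R=\emptyset$, return $\emptyset$.
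2. Among the nodes with $d(u)>0$, choose $u$ minimizing $\varepsilon=w(u)/d(u)$. Let $t$ be a terminal adjacent to $u$, and put $w'=w-\varepsilon d$.
3. Contract the edge $tu$ to a node of weight zero, and let $\pi$ be the induced map on nodes. Recursively find a solution $F'$ in the contracted graph $G'$, with weights $w'$ on the other nodes and with $f'(S)=f(\pi^{-1}(S))$.
4. Return a minimal solution $F$ contained in $\pi^{-1}(F')\cup\{t,u\}$.

The recursion has depth at most $|V|$. Step 4 tries deleting each node once, testing the result by Lemma 1. Weights never increase, and each call multiplies their common denominator by at most $|V|$. So the running time is polynomial.

**Theorem 4.** *Fix a minor-closed family of graphs and a number $\gamma\ge1$. Suppose that, in every instance from this family with no two terminals adjacent, every minimal solution $F$ satisfies*

$$
d(F)\le\gamma\,|R|. \tag{2}
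$$

*Then on every instance from the family the algorithm returns a solution $F$ with $w(F)\le\gamma\,w\cdot x$ for every fractional solution $x$.*

*Proof.* We use induction on $|V|$. If $R=\emptyset$, then $\emptyset$ is a solution by Lemma 1. Otherwise

$$
d\cdot x=\sum_{s\in R}x(\Gamma(\{s\}))\ge|R|>0, \tag{3}
$$

so the node $u$ exists. Its choice gives $0\le w'\le w$, and $w'$ vanishes on $R\cup\{u\}$.

The function $f'$ is proper, its terminals have weight zero, and $\Gamma_{G'}(S)=\pi(\Gamma_G(\pi^{-1}(S)))$ for every node set $S$ of $G'$. Hence giving the contracted node the value $x(t)+x(u)$ turns $x$ into a fractional solution in $G'$ of weight $w'\cdot x$. By induction, $F'$ is a solution in $G'$ of weight at most $\gamma\,w'\cdot x$.

The set $\pi^{-1}(F')\cup\{t,u\}$ has the same $w'$-weight as $F'$, and it is a solution in $G$. Indeed, let $f(S)=1$. If $S$ contains exactly one of $t,u$, then the other lies in $\Gamma(S)$. Otherwise $S$ is a preimage under $\pi$, so $F'$ meets $\pi(\Gamma(S))$. Thus Step 4 can be carried out, and $w'(F)\le\gamma\,w'\cdot x$.

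If $\varepsilon=0$, we are done. If $\varepsilon>0$, then no two terminals are adjacent, since terminals have weight zero. So (2) and (3) give

$$
w(F)=w'(F)+\varepsilon\,d(F)\le\gamma\,w'\cdot x+\gamma\varepsilon\,d\cdot x=\gamma\,w\cdot x. \qquad\square
$$

**Theorem 5.** *If $G$ is $\delta$-sparse and no two terminals are adjacent, then every minimal solution $F$ satisfies $d(F)\le(\delta+1)|R|$.*

Theorems 4 and 5 together give Theorem 3, and hence Theorems 1 and 2. It remains to prove Theorem 5, whose hypotheses we now assume. A *cut node* of a connected graph is a node whose deletion leaves at least two components.

**Lemma 2.** *Every nonterminal $v$ of a minimal solution $F$ is a cut node of its component $K$ in $G[F]$.*

*Proof.* The complement of $K-\{v\}$ is the disjoint union of $V-K$ and $\{v\}$, so $f(K-\{v\})=0$. If $K-\{v\}$ were connected or empty, then $F-\{v\}$ would be a solution by Lemma 1. □

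**Lemma 3.** *Let $Q$ be a connected subgraph of $G$ with at least two nodes. Suppose it has $r$ terminals, $\ell$ nonterminals that are not cut nodes of $Q$, and $e$ edges incident to terminals. Then*

$$
e\le r+\delta\,(r+\ell-2).
$$

*Proof.* We use induction on the number of nodes. Suppose first that no nonterminal is a cut node, so that $Q$ has $r+\ell$ nodes. If $r+\ell=2$, then $Q$ is a single edge and $e=r$. Otherwise $e\le\delta(r+\ell-2)$, because the edges being counted form a bipartite graph on the nodes of $Q$.

Now suppose a nonterminal $v$ is a cut node. Then $Q$ is the union of two smaller connected graphs $Q_1,Q_2$, each with at least two nodes, that share only $v$. Their parameters satisfy $e_1+e_2=e$ and $r_1+r_2=r$. Every cut node of $Q$ other than $v$ is still a cut node of the piece containing it, so $\ell_1+\ell_2\le\ell+2$. Adding the bounds for $Q_1$ and $Q_2$ gives

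$$
e\le r+\delta\,\bigl(r+(\ell+2)-4\bigr)=r+\delta\,(r+\ell-2). \qquad\square
$$

*Proof of Theorem 5.* The quantity $d(F)$ is the number of edges of $G[F]$ incident to terminals. No component of $G[F]$ is a single terminal, by Lemma 1, or a single nonterminal, by Lemma 2. So Lemma 3 applies to every component, with $\ell=0$ by Lemma 2, and gives $e\le(\delta+1)r$. Sum over the components. □

**Corollary 1.** *With nonnegative node weights, Steiner forest and every other problem given by a polynomial-time computable proper 0-1 function can be approximated in polynomial time within a factor of 3 in planar graphs, and within $O(h\sqrt{\log h})$ in graphs excluding a minor on $h\ge2$ nodes. The same factors bound the integrality gap of (1).*

*Remark.* Theorem 5 also yields the inequality on which the iterative algorithm of [8] rests (Theorem 8 there). Let $X\supseteq R$, let $F$ be minimal among the solutions containing $X$, and let $\mathcal A$ be the set of components $S$ of $G[X]$ with $f(S)=1$. Contract every component of $G[X]$. The new terminals are the members of $\mathcal A$, and no two are adjacent. The image of $F$ is a solution, so it contains a minimal solution $F^*$. As in the proof of Theorem 4, the preimage of $F^*$ together with $X$ is a solution in $G$. It lies in $F$ and so equals $F$. Hence $F^*\supseteq F-X$, and Theorem 5 applied to $F^*$ gives $\sum_{S\in\mathcal A}|F\cap\Gamma(S)|\le(\delta+1)|\mathcal A|$.
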